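# The Limits of Convex Reformulation for Distribution Estimation from Noisy Quantile Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Chen, Fernandes, and Maaz (2026) fit increasing failure rate (IFR) distributions to binary threshold observations through a change of variables that makes maximum likelihood convex. They ask which other shape constraints allow this. We give an exact answer for data with both outcomes at every threshold, allowing any convex reformulation with a continuous recovery map. A class admits one for all such data if and only if its closure satisfies a two-point inequality involving geometric means. Among convex-order classes with a twice continuously differentiable reference distribution, IFR is the largest that passes this test. In particular, Myerson-regular distributions fail it. For any continuous IFR ground truth, there is an unbalanced design with $k$ thresholds under which the regular likelihood has $2^{\Omega(k)}$ local maxima with high probability. Decreasing mean residual life also fails. The larger class of distributions that are new better than used in expectation passes, although no smooth pointwise transformation makes it convex. We give an exact convex program for it with $3k+1$ variables.

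**Keywords:** current status data, hidden convexity, regular distributions, aging classes, geometric programming

## 1. Introduction

With *noisy quantile data*, each observation reveals only whether a fresh draw from an unknown cdf $F$ exceeds one of finitely many thresholds, called *knots*. Chan et al. (2026) show that the IFR-constrained likelihood problem, which is non-convex in $F$, is convex in $t=\ln(1-F)$. The same substitution handles decreasing failure rate (DFR), increasing failure rate average (IFRA), increasing generalized failure rate (IGFR), and new better than used (NBU). The first open direction in their conclusion is to find transformations for further classes. Two applications show what is at stake.

**Example 1 (Revenue Management).** A seller assumes only that valuations are nonnegative and regular in the sense of Myerson (1981), meaning that $1/(1-F)$ is convex. One customer buys at price 1, two decline at price 2, and two buy at price 3. These five observations already produce two strict local maxima of the likelihood, at approximately
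$$(F(1),F(2),F(3))=(0,\,0.41,\,0.59)\qquad\text{and}\qquad(0.24,\,0.39,\,0.49).$$

**Example 2 (Reliability).** An engineer states her beliefs about wear in terms of expected remaining life. She may assume that it decreases with age (DMRL), or only that it never exceeds its value at age zero (NBUE). Both assumptions are weaker than IFR. Both couple $F$ with its own integral, so it is unclear whether either can be fitted by convex optimization.

Non-convexity in one coordinate system settles nothing, as the IFR case shows. A negative answer requires an obstruction that survives changes of variables, and a positive answer may require more than transforming each fitted value separately. We contribute the following.

1. *An Exact Criterion.* Consider data with both outcomes at every knot, and reformulations with a continuous recovery map. A class admits a convex reformulation for all such data if and only if, for any two members $F_1,F_2$, some limit of members satisfies
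$$\sqrt{F_1F_2}\;\le\;F\;\le\;1-\sqrt{(1-F_1)(1-F_2)}$$
at the knots. Otherwise, some data set has separated local maxima (Section 3).

2. *Maximality of IFR.* We classify the convex-order classes $\{F: G^{-1}\circ F\text{ is convex}\}$ for twice continuously differentiable $G$ with positive density. Every convexifiable one is contained in IFR. When $G$ is not IFR, a suitable ground truth in the class and an unbalanced design give exponentially many local maxima with high probability (Section 4).

3. *Classes Beyond Pointwise Transformations.* NBUE and its harmonic version are convexifiable, while DMRL is not. For NBUE we give an explicit program, and we prove that no twice continuously differentiable pointwise transformation with positive derivative can replace it (Section 5).

The negative results concern reformulations of the exact likelihood. They are not complexity-theoretic lower bounds, and they do not rule out surrogate losses or non-convex algorithms. All proofs are in the appendix.

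### 1.1. Related Literature

**Shape-Constrained Estimation.** Noisy quantile data are grouped current status data. Convex formulations are known for unrestricted cdfs (Ayer et al. 1955), concave cdfs (Dümbgen et al. 2006), log-concave cdfs (Chu et al. 2026), and the classes of Chan et al. (2026). These works use one of the coordinates $F$, $\ln F$, or $\ln(1-F)$. For parametric binary and categorical response models, log-concavity conditions are known to give uniqueness (Wedderburn 1976, Sablica et al. 2026). We know of no earlier necessary and sufficient condition on the shape class.

**Uniqueness and Convexity.** The Bunt–Motzkin theorem says that a closed Euclidean set with unique nearest points is convex. Bauschke et al. (2009) extend it to Bregman distances. They also show that uniqueness need not imply convexity for the right projection, which is the one that corresponds to maximum likelihood. They fix the divergence, whereas our sample sizes vary. Our step from uniqueness to convexity adapts the differentiability argument familiar from this literature. Condition (e) of Theorem 1 is the convexlike property of Fan (1953).

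**Obstructions and Lifted Formulations.** Auer et al. (1996) obtain exponentially many local minima for a single neuron by choosing its inputs freely. In our setting the feasible set is dictated by the shape constraint. Counting pairwise incompatible points to bound the number of integer variables follows Lubin et al. (2022). Our NBUE formulation is a log-log convex program in the sense of Agrawal et al. (2019).

## 2. Problem Definition

Let $\mathcal F$ be a class of cdfs on $[0,\infty)$, and fix knots $0=x_0<x_1<\dots<x_k$. At $x_i$, $i\geq1$, we observe $n_i$ independent draws, of which $y_i$ are at most $x_i$. The data are *mixed* if $0<y_i<n_i$ for every $i$.

The likelihood depends on $F$ only through its *knot vector* $p=(F(x_1),\dots,F(x_k))$. Let $K^\circ$ be the set of knot vectors of $\mathcal F$ that lie in $(0,1)^k$, assumed nonempty. Let $K$ be its closure in $(0,1)^k$. For mixed data, vectors outside the open cube have likelihood zero. Define
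$$\pi(p)=\big(\ln p_1,\dots,\ln p_k,\ \ln(1-p_1),\dots,\ln(1-p_k)\big)$$
and $w=(y_1,\dots,y_k,\ n_1-y_1,\dots,n_k-y_k)$. The estimation problem is
$$\sup_{p\in K}\ L_w(p),\qquad L_w(p):=\langle w,\pi(p)\rangle. \tag{1}$$
Vector inequalities are coordinatewise. Each set $\{p\in K:\pi(p)\ge c\}$ is compact. Since $\pi\le0$, the superlevel sets of $L_w$ are compact whenever $w>0$.

**Definition 1 (Convex Reformulation).** A *convex reformulation* of (1) consists of a convex subset $D$ of a normed space, a concave function $\varphi:D\to\mathbb R$, and a continuous recovery map $\Psi:D\to K$ such that

1. $L_w(\Psi(d))\ge\varphi(d)$ for all $d\in D$, and
2. every $p\in K^\circ$ equals $\Psi(d)$ for some $d$ with $\varphi(d)=L_w(p)$.

The class $\mathcal F$ is *convexifiable* if a convex reformulation exists for all knots and all mixed data.

The definition allows auxiliary variables, infinite dimension, and dependence on the data. The second requirement prevents one from taking $D$ to be the optimal solution alone. The simplest reformulations apply a *link*, by which we mean a $C^2$ function $\ell:(0,1)\to\mathbb R$ with $\ell'>0$, to every coordinate. Up to sign, Chan et al. use the link $-\ln(1-p)$.

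**Definition 2 (Barrier).** A *barrier* separates $p,q\in K$ if there are an index $i$ and a level $\xi$ strictly between $p_i$ and $q_i$ such that
$$\sup\{L_w(\tilde p):\tilde p\in K,\ \tilde p_i=\xi\}<\min\{L_w(p),L_w(q)\}.$$

When superlevel sets are compact, each side of a barrier contains a local maximum.

## 3. A Criterion for Convex Reformulation

Problem (1) maximizes a linear function over $\pi(K)$. Adding dominated points does not change its value, which suggests the set
$$C:=\{c\in\mathbb R^{2k}:\ c\le\pi(p)\text{ for some }p\in K\}.$$
The next theorem shows that this one formulation is convex whenever convex reformulations exist for all mixed data.

**Theorem 1 (Characterization).** *For any class $\mathcal F$ and any fixed knots, the following are equivalent.*

*(a) Problem (1) has a convex reformulation for every mixed data set.*

*(b) No mixed data set has a barrier.*

*(c) For every real vector $w>0$, the maximizer of $L_w$ on $K$ is unique.*

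*(d) For all $p,q\in K$, there is $\tilde p\in K$ with*
$$\sqrt{p_iq_i}\ \le\ \tilde p_i\ \le\ 1-\sqrt{(1-p_i)(1-q_i)},\qquad i=1,\dots,k. \tag{2}$$

*(e) The set $C$ is convex.*

*In that case, (a) holds with $D=C$ and $\varphi(c)=\langle w,c\rangle$.*

We call (2) the *band* of $p$ and $q$. By compactness, it suffices to check (d) for $p,q\in K^\circ$. The known formulations each select a fixed position in the band. The classes of Chan et al. contain its upper edge, log-concave cdfs contain its lower edge, and classes closed under mixtures contain the arithmetic mean.

Two features of the band drive the remaining results. It collapses to a point wherever $p_i=q_i$, so crossing cdfs provide counterexamples. It also allows different positions at different knots, which leads to new formulations.

## 4. Limits Beyond Increasing Failure Rate

The standard way to vary the IFR assumption is to replace the exponential by another reference distribution (van Zwet 1964). Throughout this section, $G$ is a continuous cdf with $\{0<G<1\}=J=(0,z_+)$ for some $z_+\le\infty$. We assume that $G$ is $C^2$ on $J$ with density $g>0$, and we set $G^{-1}(0)=0$. Define
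$$\mathcal F_G:=\{F:\ F(0)=0,\ \ G^{-1}\circ F\text{ is convex on }\{x\ge0:F(x)<1\}\}.$$
The exponential reference gives IFR. For $0\le\alpha<1$, the reference $G(z)=1-(1+z)^{-1/(1-\alpha)}$ gives the $\alpha$-strongly regular distributions of Cole and Roughgarden (2014). The case $\alpha=0$ is Myerson regularity, and IFR corresponds to $\alpha=1$.

In the coordinates $z_i=G^{-1}(p_i)$,
$$K=K^\circ=\{z\in J^k:\text{ the polygon through }(0,0),(x_1,z_1),\dots,(x_k,z_k)\text{ is convex}\}. \tag{3}$$
Indeed, any such polygon extends to a convex function $z(\cdot)$ for which $G\circ z$ is an absolutely continuous cdf. The extension may be chosen to blow up at any $u>x_k$, so a known upper bound on the support does not change $K$.

### 4.1. Classification of Convex-Order Classes

Let $a$ and $b$ be the logarithmic derivatives of the reversed failure rate and the failure rate of $G$:
$$a:=\Big(\ln\frac gG\Big)',\qquad b:=\Big(\ln\frac g{1-G}\Big)'.$$
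We always have $a<b$, and $G$ is IFR exactly when $b\ge0$.

**Theorem 2 (Maximality of IFR).** *For $G$ as above, the following are equivalent.*

*(i) The class $\mathcal F_G$ is convexifiable.*

*(ii) There is a function $\gamma$ with $a\le\gamma\le b$ on $J$ that is either identically zero or the reciprocal of a positive concave function.*

*(iii) A single link makes $K$ convex and the log-likelihood concave, for all knots and all data.*

*In particular, every convexifiable $\mathcal F_G$ is contained in the IFR class.*

The link in (iii) is explicit. It is $\omega\circ G^{-1}$, where $\omega''/\omega'=\gamma$.

For $\alpha$-strong regularity, $b(z)=-1/(1+z)<0$. Convexifiability is therefore lost for every $\alpha<1$, however close to one. An IFR reference is not sufficient either: (ii) fails whenever $b$ vanishes at one point and $a$ is positive at another.

### 4.2. Exponentially Many Local Maxima

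Theorem 2 yields a barrier for some data set. The next result shows that many barriers can occur, even for typical data from a correctly specified model.

**Theorem 3 (Exponential Lower Bound).** *Let $F_0\in\mathcal F_G$. Suppose that, on some interval $[x',x'']$, we have $0<F_0<1$, the function $z_0=G^{-1}\circ F_0$ is strictly convex, and $b\circ z_0<0$. Put $\rho=(1-F_0(x''))^2$.*

*For every $m\ge1$, there are $k=4m+1$ knots and sample sizes, depending on $F_0$ and $G$, such that the following holds with probability at least $1-2e^{-\rho m/8}$ under $F_0$. The set $K$ contains at least $2^{\rho m/2}$ points that are pairwise separated by barriers, and the likelihood has at least that many local maxima.*

Such an $F_0$ exists whenever $G$ is not IFR, for example $F_0(x)=G(x^2)$. For the regular and $\alpha$-strongly regular classes, every continuous IFR distribution qualifies, including the uniform and the exponential. The reason is that $z_0=e^{(1-\alpha)H_0}-1$, and the cumulative hazard $H_0$ is convex and strictly increasing wherever $0<F_0<1$.

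A single convex program cannot represent two points separated by a barrier, as the proof of Theorem 1 shows. Any decomposition of (1) into convex programs with continuous recovery maps therefore needs $2^{\Omega(k)}$ pieces. A mixed-binary convex formulation of this kind needs $\Omega(k)$ binary variables.

The design in Theorem 3 is very unbalanced, and its local maxima may be close together. The theorem is about the structure of the optimization problem and makes no claim about their statistical error.

## 5. Additional Aging Properties

Outside the convex-order family, Theorem 1 can hold when no link exists. We write $S=1-F$ and let $\mu\in(0,\infty)$ denote the mean.

### 5.1. New Better Than Used in Expectation

A cdf is NBUE (Marshall and Proschan 1972) if, for every $x\ge0$,
$$\int_x^\infty S(v)\,dv\le\mu S(x). \tag{4}$$
The class contains both NBU and DMRL.

**Proposition 1 (No Link for NBUE).** *There is no link $\ell$ such that $\ell(K)$ is convex for the NBUE class at every choice of knots.*

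To get around this, note that for a cdf with mean $\mu$, inequality (4) at $x$ is equivalent to
$$\mu F(x)+\int_0^xF(v)\,dv\le x. \tag{5}$$
Inequality (4) is convex in $(\ln S,\ln\mu)$ and looks only to the right of $x$. Inequality (5) is convex in $(\ln F,\ln\mu)$ and looks only to the left. We therefore treat $F$, $S$, and $\mu$ as separate unknowns and restore consistency afterward.

**Lemma 1 (Splicing).** *Let $F^-,S^+:[0,\infty)\to[0,1]$ be right-continuous, with $F^-$ non-decreasing and $S^+$ non-increasing. Suppose that $F^-+S^+\le1$ and*
$$\int_0^\infty S^+\le\mu\le\int_0^\infty(1-F^-).$$
*Then, for some $x^*\in[0,\infty]$, the function $F$ equal to $F^-$ on $[0,x^*)$ and to $1-S^+$ on $[x^*,\infty)$ is a cdf with mean $\mu$. It satisfies $F^-\le F\le1-S^+$. If $F^-$ satisfies (5) and $S^+$ satisfies (4), then $F$ is NBUE.*

The relaxed problem reduces exactly to the knots. Let $\Delta_i=x_{i+1}-x_i$, and define $\psi(v)=v$ for $v\le1$ and $\psi(v)=e^{v-1}$ for $v\ge1$. Take positive variables $f_1,\dots,f_k$, $s_1,\dots,s_k$, $r_0,\dots,r_{k-1}$, and $\mu$. With $s_0=1$ and $r_k=0$, consider
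$$
\begin{aligned}
\sup\quad&\sum_{i=1}^k\big(y_i\ln f_i+(n_i-y_i)\ln s_i\big)\\
\text{s.t.}\quad&f_1\le\dots\le f_k,\qquad s_1\ge\dots\ge s_k,\\
&f_i+s_i\le1,&&i=1,\dots,k,\\
&\mu f_i+\sum_{j=1}^{i-1}f_j\Delta_j\le x_i,&&i=1,\dots,k,\\
&s_{i+1}\,\psi\Big(\frac{r_{i+1}}{s_{i+1}}+\frac{\Delta_i}{\mu}\Big)\le r_i\le s_i,&&i=0,\dots,k-1.
\end{aligned}\tag{6}
$$
Here $r_i$ stands for $\mu^{-1}\int_{x_i}^\infty S$. The two branches of $\psi$ correspond to flat and exponential stretches of the survival function.

**Theorem 4 (Exact Convex Program for NBUE).** *Problem (6) is convex in the logarithms of its variables. For every data set, its value is the supremum of the log-likelihood over NBUE cdfs. For mixed data, the optimum of (6) is attained, and every optimal solution has $f=1-s$ equal to the unique maximizer of (1). The NBUE class is convexifiable.*

The proof turns any feasible point of (6) into explicit NBUE cdfs whose log-likelihoods reach at least its objective value in the limit. The program has $3k+1$ variables and $O(k)$ constraints for arbitrary real knots. By comparison, the formulation of Chan et al. for the smaller NBU class needs a common lattice through the knots, and its size is quadratic in the number of lattice points.

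**Remark 1 (Absolute Continuity).** Splicing can create atoms, but they can be removed. Sums of independent NBUE variables are NBUE (Marshall and Proschan 1972). If $X$ is NBUE and $E$ is an independent standard exponential, then $(1-\eta)X+\eta^2E$ is NBUE and absolutely continuous. Its cdf converges to that of $X$ at every $x>0$ as $\eta\downarrow0$. Requiring a density therefore changes neither $K$ nor the optimal value.

### 5.2. Harmonic New Better Than Used in Expectation

The still larger HNBUE class (Klefsjö 1982) requires $\int_x^\infty S\le\mu e^{-x/\mu}$ for all $x\geq 0$. Splicing the lower edge of the band to its upper edge stays within this class.

**Proposition 2 (HNBUE).** *The HNBUE class is convexifiable.*

### 5.3. Decreasing Mean Residual Life

A cdf is DMRL if $S(x)^{-1}\int_x^\infty S$ is non-increasing on $\{S>0\}$.

**Proposition 3 (DMRL).** *The DMRL class is not convexifiable.*

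Along the chain $\mathrm{IFR}\subset\mathrm{DMRL}\subset\mathrm{NBUE}$, convexifiability is thus lost and then regained. Table 1 collects the results.

**Table 1.** Convexifiability of common shape classes.

| Class | Convexifiable? | Source |
|---|---|---|
| IFR, IFRA, NBU, IGFR, DFR | Yes, by a link | Chan et al. (2026) |
| Log-concave cdf | Yes, by a link | Chu et al. (2026) |
| Regular and $\alpha$-strongly regular, $\alpha<1$ | No | Theorems 2 and 3 |
| DMRL | No | Proposition 3 |
| NBUE | Yes, but not by a link | Theorem 4, Proposition 1 |
| HNBUE | Yes | Proposition 2 |

## 6. Conclusion

For mixed noisy quantile data, the existence of convex reformulations with continuous recovery is decided by a test on pairs of distributions. Among smooth convex-order classes, the approach of Chan et al. cannot be extended past IFR. Along the aging hierarchy it extends to NBUE and HNBUE, once the cdf and the survival function are treated as separate variables.

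We leave three questions open. The first is the computational complexity of exact maximum likelihood for regular distributions. The second is whether multiple local maxima remain likely under balanced designs. The third is how small a description of $C$ can be when it is convex, particularly for NBU with arbitrary knots.

---

# Appendix

## EC.1. Verification of Example 1

Let $z_i=F(i)/(1-F(i))$. Regularity amounts to $0\le z_1\le z_2/2$ and $z_3\ge2z_2-z_1$. The likelihood is strictly decreasing in $z_3$, so it suffices to consider
$$(z_1,z_2,z_3)=(\lambda z,\ z,\ (2-\lambda)z),\qquad \lambda\in[0,1/2].$$
The log-likelihood is then
$$2\ln z-\ln(1+\lambda z)-2\ln(1+z)-2\ln\big(1+(2-\lambda)z\big).$$
It is strictly concave in $\ln z$, and its $\lambda$-derivative has the sign of $1-(2-3\lambda)z$.

At $\lambda=0$, the best $z$ is $1/\sqrt2$, where this sign is negative. At $\lambda=1/2$, the $z$-derivative at $z=1$ is $2/3-6/5<0$. The best $z$ is therefore below one (it is about $0.64$), and the sign there is positive. Both points are strict local maxima. ∎

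## EC.2. Proofs for Section 3

**Proof of Theorem 1 (Characterization).**

*(a) ⇒ (b).* Suppose that a barrier separates $p$ and $q$. By continuity, we may take $p,q\in K^\circ$. Let $d,d'\in D$ represent them as in Definition 1. On the segment $[d,d']$,
$$L_w\circ\Psi\ge\varphi\ge\min\{L_w(p),L_w(q)\}.$$
The $i$th coordinate of $\Psi$ takes the value $\xi$ somewhere on this segment, a contradiction.

*(b) ⇒ (c).* Suppose that $p$ and $q$ both maximize $L_w$ for a real $w>0$, with $p_i<q_i$. Define $v\in\mathbb R^{2k}$ by
$$v_i=-\ln\frac{1-p_i}{1-q_i},\qquad v_{k+i}=-\ln\frac{q_i}{p_i},$$
with all other coordinates zero. Then $L_v(p)=L_v(q)$, and $L_v$ is a strictly convex function of the $i$th coordinate alone. On the hyperplane $\tilde p_i=(p_i+q_i)/2$, it therefore equals $L_v(p)-\delta$ for some $\delta>0$.

Choose $\varepsilon>0$ with $w':=w+\varepsilon v>0$. On the part of that hyperplane in $K$,
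$$L_{w'}\le L_{w'}(p)-\varepsilon\delta=L_{w'}(q)-\varepsilon\delta.$$
So $w'$ has a barrier. If $(1-\eta)w'\le w''\le(1+\eta)w'$, then $(1+\eta)L_{w'}\le L_{w''}\le(1-\eta)L_{w'}$, because $\pi\le0$. The barrier thus persists for some rational $w''>0$. Clearing denominators gives a mixed data set with a barrier.

*(c) ⇒ (d).* Let $V(w)=\max_KL_w$, with maximizer $p(w)$. Near any $w>0$, the maximum may be taken over one fixed compact subset of $K$. By Danskin's (1967) theorem, a maximum of linear functions over a compact set is differentiable wherever the maximizer is unique. Hence $\nabla V(w)=\pi(p(w))$.

Given $p,q\in K$, put $c=(\pi(p)+\pi(q))/2$. Then $V(w)\ge\langle w,c\rangle$ for all $w>0$. For each $\varepsilon>0$, the function
$$V(w)-\langle w,c\rangle+\varepsilon\sum_{j=1}^{2k}\big(w_j+w_j^{-1}\big)$$
therefore attains its minimum on the open orthant. At the minimizer,
$$\pi_j(p(w))=c_j-\varepsilon+\varepsilon w_j^{-2}\ge c_j-\varepsilon\qquad\text{for all }j.$$
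Letting $\varepsilon\downarrow0$, compactness gives $\tilde p\in K$ with $\pi(\tilde p)\ge c$. This inequality is (2).

*(d) ⇒ (e).* By (d), the set $C$ contains the midpoint of any two of its points. It is closed, because the sets $\{p\in K:\pi(p)\ge c\}$ are compact. Hence it is convex.

*(e) ⇒ (a).* Take $D=C$ and $\varphi(c)=\langle w,c\rangle$. It remains to construct $\Psi$. For $c\in C$, let
$$\sigma(c)=k-\sum_{j=1}^{2k}e^{c_j}.$$
Then $\sigma(c)\ge0$, with equality exactly when $c=\pi(p)$ for some $p\in K$. In that case, set $\Psi(c)=p$. This gives the second requirement of Definition 1.

If $\sigma(c)>0$, put $\epsilon(c)=\sigma(c)\min_jw_j/\|w\|_1$ and $M(c)=\ln(2k)/\epsilon(c)$. Let $\Psi(c)$ minimize
$$E(c,p)=\sum_{j=1}^{2k}\exp\{M(c)(c_j-\pi_j(p))\}$$
over $p\in K$. Some $p$ has $E(c,p)\le2k$, since $c\in C$. Every such $p$ satisfies
$$\pi_j(p)\ge c_j-\epsilon(c)\qquad\text{for all }j. \tag{7}$$
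A minimizer therefore exists and satisfies (7). It is unique, because $E$ is strictly convex and decreasing in $\pi(p)$, and $C$ is convex.

For $p=\Psi(c)$, the inequality $\pi\le0$ gives
$$\sigma(c)=\sum_j\big(e^{\pi_j(p)}-e^{c_j}\big)\le\sum_j\big(\pi_j(p)-c_j\big)_+.$$
Together with (7), this yields
$$L_w(p)-\langle w,c\rangle\ge\sigma(c)\min_jw_j-\|w\|_1\epsilon(c)=0,$$
which is the first requirement.

For continuity, let $c^n\to c$ in $C$. By (7), which also holds with $\epsilon=0$ when $\sigma=0$, the points $\Psi(c^n)$ stay in a compact set. Let $p$ be any limit point. If $\sigma(c)>0$, then $p$ minimizes $E(c,\cdot)$, so $p=\Psi(c)$. If $\sigma(c)=0$, then (7) gives $\pi(p)\ge c=\pi(\Psi(c))$, which again forces $p=\Psi(c)$. ∎

## EC.3. Proofs for Section 4

Throughout, $H=-\ln(1-G)$, so that $H''/H'=b$. Likewise, $(\ln G)''/(\ln G)'=a$.

**Proof of Theorem 2 (Maximality of IFR).**

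*(i) ⇒ (ii).* Fix $z_1<z_2<z_3$ in $J$, write $z_2=\theta z_1+(1-\theta)z_3$, and use the knots $x_i=1+z_i$. The polygon in (3) has slope less than one before $x_1$ and slope one afterward. Thus, for any $v$ with $v_2=\theta v_1+(1-\theta)v_3$, both vectors $z\pm\varepsilon v$ are feasible for small $\varepsilon$.

By Theorem 1, their band contains a feasible $\tilde z$. The band inequalities say that $\ln G(\tilde z_i)$ is at least the average of $\ln G(z_i\pm\varepsilon v_i)$, and that $H(\tilde z_i)$ is at most the average of $H(z_i\pm\varepsilon v_i)$. Taylor expansion gives
$$\tfrac12\varepsilon^2a(z_i)v_i^2+o(\varepsilon^2)\ \le\ \tilde z_i-z_i\ \le\ \tfrac12\varepsilon^2b(z_i)v_i^2+o(\varepsilon^2).$$
Feasibility requires $\tilde z_2\le\theta\tilde z_1+(1-\theta)\tilde z_3$. Hence
$$a(z_2)v_2^2\le\theta\,b(z_1)v_1^2+(1-\theta)\,b(z_3)v_3^2. \tag{8}$$

Take $\theta=1/2$ and $v=(1,0,-1)$, and let the three points merge. This gives $b\ge0$ on $J$. If $a\le0$ on $J$, then $\gamma=0$ satisfies (ii).

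Otherwise, $a(z^*)>0$ for some $z^*$. Apply (8) with $z_2=z^*$ and with one of $v_1,v_3$ equal to zero. This shows that $b>0$ away from $z^*$, and $b(z^*)>a(z^*)>0$ as well. Now take $v_1=1/b(z_1)$ and $v_3=1/b(z_3)$ for an arbitrary triple. The right side of (8) equals $v_2$, so
$$a(z_2)\Big(\frac{\theta}{b(z_1)}+\frac{1-\theta}{b(z_3)}\Big)\le1.$$

Let $T:J\to(0,\infty]$ be the least concave majorant of $1/b$. In one dimension, it is the supremum of these two-point averages and of $1/b$ itself. Thus $T\le1/a$ wherever $a>0$, and in particular $T(z^*)<\infty$. A positive concave function on an open interval that is finite at one point is finite everywhere. Hence $\gamma=1/T$ satisfies (ii).

*(ii) ⇒ (iii).* Let $\omega$ satisfy $\omega'=\exp\int\gamma$. Since $\gamma$ is continuous, $\ell=\omega\circ G^{-1}$ is a link. The second derivative of a function $\phi(z)$ with respect to $\omega(z)$ has the sign of $\phi''-\gamma\phi'$. For $\phi=\ln G$, this quantity is $(a-\gamma)g/G\le0$. For $\phi=-H$, it is $-(b-\gamma)H'\le0$. The log-likelihood is therefore concave in the link coordinates.

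To show that $\ell(K)$ is convex, fix $\lambda_1,\lambda_2>0$ with sum one and define
$$Q(u_1,u_2)=\omega^{-1}\big(\lambda_1\omega(u_1)+\lambda_2\omega(u_2)\big),\qquad u_1,u_2\in J.$$
We claim that $Q$ is convex. This is the classical criterion for quasi-arithmetic means (Hardy et al. 1952, Theorem 106), and we include the argument because our smoothness assumption is weaker.

If $\gamma=0$, then $Q$ is linear. Otherwise, let $T=1/\gamma$ and $P=\omega'T=(\omega')^2/\omega''$. The right derivative of $P$ with respect to $\omega$ is $1+T'_+$, which is non-increasing. So $P$ is concave in $\omega$, and $\sum_j\lambda_jP(u_j)\le P(Q)$. Differentiating $\omega(Q)$ twice in a direction $(v_1,v_2)$ gives
$$\omega'(Q)\,\ddot Q=\sum_j\lambda_j\omega''(u_j)v_j^2-\frac{\big(\sum_j\lambda_j\omega'(u_j)v_j\big)^2}{P(Q)}.$$
By the Cauchy–Schwarz inequality, the squared sum is at most $\big(\sum_j\lambda_j\omega''(u_j)v_j^2\big)\big(\sum_j\lambda_jP(u_j)\big)$. Hence $\ddot Q\ge0$, which proves the claim.

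Now let $u_1(x)$ and $u_2(x)$ be two polygons as in (3). Since $Q$ is convex and non-decreasing, $Q(u_1(x),u_2(x))$ is convex on $(0,x_k]$. It lies between the two polygons, so it tends to zero at the origin. Its knot values therefore satisfy (3), and $\ell(K)$ is convex.

*(iii) ⇒ (i).* Take $D=\ell(K)$, $\Psi=\ell^{-1}$, and $\varphi=L_w\circ\Psi$.

Finally, (ii) implies that $H$ is convex. For $F\in\mathcal F_G$, the function $-\ln(1-F)=H\circ(G^{-1}\circ F)$ is then convex, so $F$ is IFR. ∎

**Proof of Theorem 3 (Exponential Lower Bound).** Heavily sampled knots pin down the fit. Between them, pairs of single observations compete for a limited amount of curvature.

*Step 1: The knots.* Place the odd knots $x_1,x_3,\dots,x_{4m+1}$ in $[x',x'']$ with equal spacing $\Delta$. Let $\bar z$ be the polygon through the origin and the points $(x_i,z_0(x_i))$ for odd $i$. By strict convexity, its slope jumps by some $\kappa_i>0$ at each odd knot with $i<4m+1$.

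Block $j\in\{1,\dots,m\}$ has center $x_{4j-1}$ and two even knots,
$$x_{4j-2}=x_{4j-1}-\lambda_{4j-2},\qquad x_{4j}=x_{4j-1}+\lambda_{4j},$$
with small offsets $\lambda_i>0$. Let $K_0\subset K$ be the slice on which the odd coordinates equal those of $F_0$. For an even knot $i$ in block $j$, write
$$z_i=\bar z(x_i)-\lambda_i\kappa_{4j-1}e_i.$$

On this slice, the slope jump at an even knot is a positive multiple of $e_i$. The jump at the center is $\kappa_{4j-1}(1-e_{4j-2}-e_{4j})$. An even knot also reduces the jump at its other odd neighbor by $\lambda_i\kappa_{4j-1}e_i/(\Delta-\lambda_i)$. Those remaining jumps stay positive for all $e_i\in[0,1]$, provided that all offsets are at most some small $\lambda^*$. Hence
$$K_0=\{e\ge0:\ e_{4j-2}+e_{4j}\le1\text{ for all }j\},$$
a product of triangles. Its interior points satisfy every constraint in (3) strictly.

Define
$$\phi_i(e)=H(\bar z(x_i))-H\big(\bar z(x_i)-\lambda_i\kappa_{4j-1}e\big).$$
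The number $\phi_i(1)$ is continuous in $\lambda_i$, vanishes at $\lambda_i=0$, and is positive otherwise. We can therefore choose offsets in $(0,\lambda^*]$ for which all the $\phi_i(1)$ equal a common $\nu>0$. All coordinates on $K_0$ lie in $[z_0(x'),z_0(x'')]$, where $H$ is strictly concave. Each $\phi_i$ is thus strictly convex, and
$$\phi_i(e)<\nu e\qquad\text{for }0<e<1. \tag{9}$$

*Step 2: The even observations.* Take one observation at each even knot. Call a block *good* if both of its observations exceed their knots. Blocks are good independently, each with probability at least $\rho$. By the Chernoff bound, at least $\rho m/2$ blocks are good, except with probability $e^{-\rho m/8}$.

Fix such an outcome, with $m'$ good blocks. Let $U\le0$ be the log-likelihood of the even observations, and let $U^*$ be its maximum on $K_0$. On $K_0$, the function $U$ is a sum over blocks. A good block contributes a constant plus $\phi_{4j-2}(e_{4j-2})+\phi_{4j}(e_{4j})$. By (9), this is maximized exactly at $(1,0)$ and $(0,1)$.

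For each good block, define a *wall*: the set of $p\in K$ whose coordinate $p_{4j}$ has the value corresponding to $e_{4j}=1/2$. Let $W$ be the union of the walls. By compactness, $U\le U^*-3\delta$ on $W\cap K_0$ for some $\delta>0$.

The walls cut $K$ into $2^{m'}$ cells, and each cell contains a maximizer of $U$ on $K_0$. In each cell, select an interior point of $K_0$ with $U>U^*-\delta$.

*Step 3: The odd observations.* Take $n$ observations at each odd knot, with empirical proportions $\hat p_i$. Up to an additive constant, the full log-likelihood is
$$L(p)=U(p)-n\sum_{i\text{ odd}}\mathrm{kl}(\hat p_i,p_i),$$
where $\mathrm{kl}$ is the Bernoulli Kullback–Leibler divergence. We claim that there are $\eta>0$ and $n_0$ such that the following hold whenever $n\ge n_0$ and $\max_i|\hat p_i-F_0(x_i)|\le\eta$:

- Every cell contains a point with $L>U^*-\delta$.
- $L\le U^*-2\delta$ on $W$.

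For the first statement, replace the odd coordinates of each selected point by $\hat p$. Strict feasibility keeps the point in $K$ when $\eta$ is small, and $L=U$ there.

If the second statement failed, there would be a sequence with $n\to\infty$, $\hat p_i\to F_0(x_i)$, and points $p\in W$ with $L(p)>U^*-2\delta$. Since $U\le0$, the divergences tend to zero. Pinsker's inequality then gives $p_i\to F_0(x_i)$ for odd $i$. Each even coordinate lies between two odd ones, so a subsequence converges to a point of $W\cap K_0$. There $U\ge U^*-2\delta$, a contradiction.

There are finitely many outcomes at the even knots, so one pair $(\eta,n_0)$ serves for all of them. Shrink $\eta$ so that it also forces $0<\hat p_i<1$. Then choose $n\ge n_0$ so large that $\max_i|\hat p_i-F_0(x_i)|>\eta$ has probability at most $e^{-\rho m/8}$.

Outside the two exceptional events, we obtain $2^{m'}\ge2^{\rho m/2}$ points, and any two are separated by a wall that is a barrier. Superlevel sets are compact, because the coordinates are ordered and both outcomes occur at $x_1$ and $x_k$. The maximum of $L$ over each closed cell is therefore attained. It is attained off the walls, so it is a local maximum on $K$. ∎

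## EC.4. Proofs for Section 5

We use one observation twice. For fixed $\mu$, inequality (4) is linear in $S$. Mixing an NBUE cdf with the exponential of the same mean therefore preserves NBUE, and it places all values at $x>0$ inside $(0,1)$.

**Proof of Proposition 1 (No Link for NBUE).** Suppose that $\ell(K)$ is convex for all knots. Consider distributions with three atoms $0<t_1<t_2<t_3$ and cdf values $0<q_1<q_2<1$ at the first two. It suffices to check (5) at the atoms, so such a distribution is NBUE exactly when
$$\mu q_1\le t_1\qquad\text{and}\qquad q_1(t_2-t_1)+q_2(t_3-t_2)\le t_2. \tag{10}$$
The second condition is (4) at $t_2$, namely $t_3-t_2\le\mu$.

Take two such NBUE cdfs with the same atoms. Let $\bar F$ be the three-point cdf obtained by averaging $\ell(q_1)$ and $\ell(q_2)$ across them. We first show that $\bar F$ is NBUE.

Mix both cdfs with exponentials as above, with weights tending to zero. Apply convexity of $\ell(K)$ along finite knot sets increasing to the positive rationals. An $\ell$-average lies between its two arguments, so we obtain NBUE cdfs $F_n$ converging to $\bar F$ at every positive rational. By Fatou's lemma, the lower limit of their means is at least the mean of $\bar F$. Hence (5) passes to $\bar F$ at the rationals, and then everywhere by right-continuity.

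Now use the atoms $(1,2,3)$. Conditions (10) reduce to
$$q_2\ge\chi(q_1):=3-q_1-1/q_1.$$
We have $\chi(1/2)=1/2$, $\chi'(1/2)=3$, and $\chi''(1/2)=-16$. In particular, $q<\chi(q)<1$ for $q$ slightly above $1/2$. By the preceding paragraph, $\ell\circ\chi$ is a convex function of $\ell$ in that range. With $\kappa=\ell''/\ell'$, this means that
$$\kappa(\chi(q))\chi'(q)^2+\chi''(q)-\kappa(q)\chi'(q)\ge0.$$
Letting $q\downarrow1/2$ gives $6\kappa(1/2)\ge16$. So $\ell$ is strictly convex on an open interval around $1/2$.

Pick $q_1<q_2$ in this interval. Let $t_1=1$ and $1<t_2<q_2/q_1$, and choose $t_3$ so that the second condition in (10) is an equality. Then $\mu=t_3-t_2\le t_2/q_2$, so the first condition is strict. Moving $(q_1,q_2)$ by the same small amount in both directions along the line of equality gives two NBUE cdfs. By strict convexity of $\ell$, their $\ell$-average exceeds $(q_1,q_2)$ in both coordinates. It violates (10), a contradiction. ∎

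**Proof of Lemma 1 (Splicing).** The map
$$x^*\mapsto\int_0^{x^*}(1-F^-)+\int_{x^*}^\infty S^+$$
is continuous from $[0,\infty]$ to $[0,\infty]$. It starts at or below $\mu$ and ends at or above $\mu$, so it equals $\mu$ somewhere.

The corresponding $F$ is right-continuous. Since $F^-\le1-S^+$, it is non-decreasing and lies between these two functions. As $\int(1-F)=\mu<\infty$, it is a cdf with mean $\mu$. Under the final hypothesis, $F$ satisfies (5) for $x<x^*$ and (4) for $x\ge x^*$. These inequalities are equivalent at each $x$, so $F$ is NBUE. ∎

**Proof of Theorem 4 (Exact Convex Program for NBUE).**

*Step 1: Convexity.* The function $\ln\psi(e^u)$ equals $u$ for $u\le0$ and $e^u-1$ for $u\ge0$. It is convex and increasing. The logarithm of a sum of monomials is convex in the logarithms of the variables. Every constraint in (6) is therefore convex in those variables, and the objective is linear.

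Let $A$ be the projection of the feasible set onto $(\ln f,\ln s)$. It is convex. The next two steps show that
$$\pi(K^\circ)\subset A\subset C. \tag{11}$$

*Step 2: From cdfs to feasible points.* Let $F$ be NBUE with mean $\mu$ and knot vector in $(0,1)^k$. Put $\varrho(x)=\mu^{-1}\int_x^\infty S$. Set $f_i=F(x_i)$ and $s_i=1-f_i$ for $i\ge1$, and $r_i=\varrho(x_i)$ for $i<k$. Inequality (5) and monotonicity give the constraint involving $\mu f_i$. Inequality (4) gives $r_i\le s_i$.

Almost everywhere on $[x_i,x_{i+1}]$,
$$-\mu\varrho'=S\ge\max\{s_{i+1},\varrho\}.$$
Since $(\psi^{-1})'(v)=1/\max\{1,v\}$, the function $\psi^{-1}(\varrho/s_{i+1})$ decreases at rate at least $1/\mu$ on this interval. At $x_{i+1}$, it equals $\varrho(x_{i+1})/s_{i+1}\ge r_{i+1}/s_{i+1}$. Integrating gives the constraint involving $\psi$.

*Step 3: From feasible points to cdfs.* Let $(f,s,r,\mu)$ be feasible. Put $f_0=0$ and $x_{k+1}=\infty$, and define $F^-=f_i$ on $[x_i,x_{i+1})$. Then $F^-$ satisfies (5) at the knots. Between knots, the left side of (5) has slope less than one, so (5) holds everywhere.

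Define $\varrho=0$ on $[x_k,\infty)$. For $i=k-1,\dots,0$, define
$$\varrho(x)=s_{i+1}\,\psi\Big(\frac{\varrho(x_{i+1})}{s_{i+1}}+\frac{x_{i+1}-x}{\mu}\Big),\qquad x\in[x_i,x_{i+1}).$$
Backward induction gives $\varrho(x_i)\le r_i\le s_i$, which also shows that $\varrho$ is continuous.

Let $S^+=\max\{s_{i+1},\varrho\}$ on $(x_i,x_{i+1}]$ for $i<k$, and let $S^+=0$ beyond $x_k$. This function is non-increasing, left-continuous, and at most one, with $S^+(x_i)=s_i$ for $i\ge1$. Because $\psi'=\max\{1,\psi\}$, we have $-\mu\varrho'=S^+$ between knots. Thus
$$\int_x^\infty S^+=\mu\varrho(x)\le\mu S^+(x).$$

The function $S^+$ may drop immediately after a knot, so we move these jumps slightly to the right. For $\eta>0$, let
$$c_\eta=\min_{1\le i\le k}\frac{s_i}{S^+(x_i/(1+\eta))}\le1.$$
By left-continuity, $c_\eta\to1$ as $\eta\downarrow0$. Put $\mu_\eta=(1+\eta)\mu$ and $F_\eta=F^-/(1+\eta)$. Let $S_\eta$ be the right-continuous version of $c_\eta S^+(x/(1+\eta))$.

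With $\mu_\eta$ in place of $\mu$, the function $F_\eta$ satisfies (5) and $S_\eta$ satisfies (4). Moreover, $c_\eta s_i\le S_\eta(x_i)\le s_i$ for $i\geq1$, so $F_\eta+S_\eta\le f_i+s_i\le1$ on each $[x_i,x_{i+1})$. Finally,
$$\int_0^\infty S_\eta\le\mu_\eta<\infty=\int_0^\infty(1-F_\eta).$$
Lemma 1 gives an NBUE cdf $F$ with $F(x_i)\ge f_i/(1+\eta)$ and $1-F(x_i)\ge c_\eta s_i$. Since $C$ is closed, letting $\eta\downarrow0$ proves (11).

*Step 4: Conclusions.* By (11) and convexity of $A$, the midpoint of any two points of $\pi(K^\circ)$ lies in $C$. This is the band property, so Theorem 1 gives convexifiability and uniqueness.

For any data, (11) shows that the value of (6) is $\sup_{K^\circ}L_w$. Mixing with exponentials shows that this equals the supremum over all NBUE cdfs, with the convention $0\ln0=0$.

For mixed data, $f$ and $s$ are bounded away from zero on each superlevel set of (6). Since $\psi(v)\ge v$, the constraints give
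$$s_1x_1\le\mu\le x_1/f_1,\qquad s_{i+1}\Delta_i/\mu\le r_i\le1.$$
Superlevel sets are therefore compact, and the optimum is attained. An optimal $(\ln f,\ln s)$ is dominated by $\pi(p)$ for some $p\in K$. Since $w>0$ and the optimal values agree, equality holds and $p$ maximizes (1). ∎

**Proof of Proposition 2 (HNBUE).** Let $F_1,F_2$ be HNBUE with means $\mu_1,\mu_2$. Put
$$F^-=\sqrt{F_1F_2},\qquad S^+=\sqrt{S_1S_2},\qquad\mu=\sqrt{\mu_1\mu_2}.$$
The arithmetic–geometric mean inequality gives $F^-+S^+\le1$ and $\int(1-F^-)\ge(\mu_1+\mu_2)/2\ge\mu$. The Cauchy–Schwarz inequality gives $\int S^+\le\mu$. Lemma 1 therefore yields a cdf $F$ with mean $\mu$ that lies in the band. We check that it is HNBUE.

For $x\ge x^*$, the Cauchy–Schwarz inequality gives
$$\int_x^\infty S\le\mu\exp\Big\{-\frac x2\Big(\frac1{\mu_1}+\frac1{\mu_2}\Big)\Big\}\le\mu e^{-x/\mu}.$$

For $0<x<x^*$, write the HNBUE condition in the equivalent form $\int_0^xF\le\Phi(\mu)$, where
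$$\Phi(\mu)=\int_0^x\big(1-e^{-v/\mu}\big)\,dv=\int_{-\infty}^{\ln x}\big(1-\exp(-e^{u-\ln\mu})\big)e^u\,du.$$
Prékopa's (1973) theorem states that marginals of log-concave functions are log-concave. The function $1-\exp(-e^u)$ is the cdf of a log-concave density, so it is log-concave. The last integrand is therefore jointly log-concave in $(u,\ln\mu)$, and $\Phi$ is log-concave in $\ln\mu$. Hence
$$\int_0^xF\le\sqrt{\Phi(\mu_1)\Phi(\mu_2)}\le\Phi(\mu).$$
Theorem 1 completes the proof. ∎

**Proof of Proposition 3 (DMRL).** Define
$$S_1(x)=\min\{1,e^{1-x}\},\qquad
S_2(x)=\begin{cases}e^{-x/2},&0\le x\le2,\\ e^{-1},&2\le x\le3,\\ e^{2-x},&x\ge3.\end{cases}$$
The mean residual life of $S_1$ is $\max\{2-x,1\}$. That of $S_2$ equals $2$, $4-x$, and $1$ on the three pieces. Both distributions are therefore DMRL. Moreover,
$$S_1(2)=S_2(2)=e^{-1},\qquad\sqrt{S_1(3/2)S_2(3/2)}=e^{-1+3/8},$$
$$\int_2^\infty\sqrt{S_1S_2}=e^{-1}\big(2-e^{-1/2}\big)>1.39\,e^{-1}.$$

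Take $x_1=3/2$ and $x_2=2$. For a non-increasing function $S$, write
$$\Sigma(S)=\sum_{i=3}^kS(x_i)(x_i-x_{i-1}).$$
Choose the remaining knots so that $\Sigma(\sqrt{S_1S_2})\ge1.39\,e^{-1}$.

Consider any DMRL survival function with $S(x_k)>0$. Let $R(x)=\int_x^\infty S$ and $M=R/S$. For $x\le2$, we have $M(x)\ge M(2)$, and $(\ln R)'=-1/M$ almost everywhere. Since $R(2)\ge\Sigma(S)$,
$$S(3/2)=\frac{R(3/2)}{M(3/2)}\le S(2)\exp\Big\{\frac1{2M(2)}\Big\}\le S(2)\exp\Big\{\frac{S(2)}{2\,\Sigma(S)}\Big\}.$$
The outer inequality is continuous in the knot values, so it holds throughout $K$.

A point of $K$ in the band would have $S(2)=e^{-1}$, $S(3/2)\ge e^{-1+3/8}$, and $\Sigma(S)\ge1.39\,e^{-1}$. These imply $3/8\le1/2.78$, which is false. Condition (d) of Theorem 1 therefore fails. ∎
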